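# ALMOST SURE CONVERGENCE OF THE CONJUGATE GRADIENT METHOD FOR INDEFINITE SELF-ADJOINT OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Introduction.** The conjugate gradient (CG) method of Hestenes and Stiefel [9] was carried over to Hilbert space by Hayes [8] and Daniel [4]. Daniel's main theorem [4, Theorem 1.1.2] asserts that the iterates converge in norm, and [4, Theorem 1.2.2] gives the Chebyshev rate. Recently Chen and Persson [2] found the best constant by which the error can exceed that of the best approximation from the Krylov space. These results require the operator $T$ in the recurrence to be positive definite.

Much less is known when $T$ is indefinite. The case of a finite dimensional negative part is discussed in [8] and [4, §1.5]. In general the recurrence may divide by zero, which led Paige and Saunders [11] to replace it by other algorithms. Exact breakdown is a nongeneric event [10], but near breakdown produces arbitrarily high peaks in the error [3], and the available estimates control only some of the iterates. Thus one of any two consecutive steps is well conditioned [7] (see also [5]), and the smallest of the first $n+1$ residuals is within a factor $\sqrt{n+1}$ of the minimal residual [1]. The peaks correspond to spurious poles of Padé approximants [12]. They can be avoided by shifting $T$, but a shift changes the equation.

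We show that definiteness can be dropped at the price of one random number. Let $T$ be bounded and self-adjoint, with $0<a\le|\lambda|\le A$ on its spectrum, and let $\kappa=A/a$. From an arbitrary point take one step along the residual, with coefficient $t$, $|t|<1/A$. Then run the ordinary CG iteration, in exact arithmetic. For every $t$ outside a set of Hausdorff dimension zero, the iteration never divides by zero and the *whole sequence* converges in norm to the solution $h$, with the asymptotic rate of the best Krylov approximations. If $t$ is uniformly distributed, then with probability at least $1-\delta$,

$$\|x_n-h\|\le \frac{10\,\kappa\,n(n+1)}{\delta}\,d_n\qquad\text{for all } n\ge1,$$

where $d_n$ is the least error attainable in the $n$th Krylov space of the original point. We know of no earlier theorem that gives convergence of the whole sequence for a general indefinite operator.

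The proof rests on a tail estimate which is independent of $n$ and of the dimension, and is sharp within a factor of ten. We determine exactly which monotone factors can replace $n(n+1)$ in the almost sure asymptotic form of the residual estimate. We also show that the values of $t$ for which the iteration diverges can form a dense $G_\delta$ set. In finite dimensions we obtain a similar estimate for the unmodified method with an isotropic random residual. Finally we prove a local convergence theorem for nonlinear equations whose derivative at the solution is self-adjoint and invertible but indefinite. That theorem uses restarts and a linearized step length.

Two ideas are borrowed. The monotone dependence of zeros of orthogonal polynomials on a parameter in the weight goes back to A. Markov [13, §6.12]. Turning a lower bound on the speed of an eigenvalue into a probability estimate is the idea of Wegner [14].

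## 1. Linear equations.

**1.0. The iteration.** Let $M$ be bounded, with bounded inverse, on a real Hilbert space $\mathfrak H$, and let $Mh=k$. The general CG method of [4] depends on two bounded self-adjoint operators $H,K$ with bounded inverses, both assumed there to be positive definite. *We assume only that $K$ is positive definite.*

The operator $T=KM^*HM$ is self-adjoint in the equivalent inner product $\langle x,K^{-1}y\rangle$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to that inner product. With $r_n=T(h-x_n)$ the method reads

$$
\begin{gathered}
p_0=r_0,\qquad x_{n+1}=x_n+c_np_n,\qquad p_{n+1}=r_{n+1}+b_np_n,\\
c_n=\frac{\langle r_n,p_n\rangle}{\langle p_n,Tp_n\rangle},\qquad b_n=-\frac{\langle r_{n+1},Tp_n\rangle}{\langle p_n,Tp_n\rangle}.
\end{gathered}\tag{1.0.1}
$$

If some $r_n$ vanishes, all later iterates are taken to be $h$. For self-adjoint $M$, the choice $H=M^{-1}$, $K=I$ gives $T=M$.

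*Throughout, $0<a\le|\lambda|\le A$ for all $\lambda$ in $\operatorname{spec}(T)$, $\kappa=A/a$, and $\mathfrak I=(-1/A,1/A)$.* Fix any $y\ne h$ and put $r=T(h-y)$. For $t\in\mathfrak I$ we start (1.0.1) at

$$x_0=y+tr,\qquad\text{so that}\qquad r_0=(I-tT)r.\tag{1.0.2}$$

Let $\mathfrak B_n$ be the span of $r,Tr,\dots,T^{n-1}r$. The Krylov space generated by $r_0$ is then

$$\mathfrak B_n(t)=(I-tT)\mathfrak B_n .$$

The number $n^*=\sup_n\dim\mathfrak B_n(t)\le\infty$ does not depend on $t$. We compare the iteration with the best approximations obtainable from $y$:

$$d_n=\min_{x\in y+\mathfrak B_n}\|h-x\|,\qquad \mu_n=\min_{x\in y+\mathfrak B_n}\|T(h-x)\| .$$

DEFINITION 1.0.1. For a finite dimensional subspace $V\ne\{0\}$ with orthogonal projection $P$, let

$$\gamma(V)=\min_{0\ne v\in V}\frac{\|PTv\|}{\|Tv\|}.$$

We write $\gamma_n(t)=\gamma(\mathfrak B_n(t))$ and $\Lambda_n(t)=1/\gamma_n(t)\in[1,\infty]$.

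Thus $\gamma(V)>0$ exactly when the form $\langle u,Tv\rangle$ is nonsingular on $V$. For $n\ge n^*$ the space $\mathfrak B_n(t)$ is invariant under $T$, and $\Lambda_n=1$.

The algebraic relations of [9] do not use definiteness; see [11]. As long as no denominator vanishes and $r_i\neq0$, the vectors $p_0,\dots,p_i$ form a $T$-conjugate basis of $\mathfrak B_{i+1}(t)$, and

$$r_{i+1}\perp\mathfrak B_{i+1}(t),\qquad \langle r_i,p_i\rangle=\|r_i\|^2,\qquad b_i=\|r_{i+1}\|^2/\|r_i\|^2 .\tag{1.0.3}$$

Hence $x_1,\dots,x_n$ are defined if and only if $\gamma_1,\dots,\gamma_n$ are positive. In that case $x_n$ is the *Galerkin point*, the unique point of $x_0+\mathfrak B_n(t)$ whose residual is orthogonal to $\mathfrak B_n(t)$. The next lemma is a standard fact about angles between subspaces [6].

LEMMA 1.0.1. *Let $V=\mathfrak B_n(t)$ and $\gamma_n(t)>0$. The Galerkin point satisfies*

$$\|h-x_n\|\le\Lambda_n\operatorname{dist}(h-x_0,V)\le2\Lambda_nd_n,\qquad \|r_n\|=\Lambda_n\operatorname{dist}(r_0,TV)\le2\Lambda_n\mu_n .$$

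*Proof.* Put $W=TV$ and $\gamma=\gamma_n(t)$. A unit vector $w\in W$ has $\|(I-P)w\|^2\le1-\gamma^2$. So if $z\perp V$, then $|\langle z,w\rangle|^2\le(1-\gamma^2)\|z\|^2$, that is,

$$\operatorname{dist}(z,W)\ge\gamma\|z\|.$$

Take $z=r_n$, and note that $r_n-r_0\in W$. If $r_n\ne0$, it spans $(I-P)W$, and equality holds. If $r_n=0$, equality is trivial.

The projections of $W$ into $V$ and of $V$ into $W$ are adjoint maps between spaces of equal dimension, so they have the same least singular value $\gamma$. We may therefore interchange $V$ and $W$. Since $h-x_n\perp W$, this gives the first inequality.

Finally, $h-x_0=(I-tT)(h-y)$ and $\|I-tT\|\le2$, so the two distances are at most $2d_n$ and $2\mu_n$. ∎

**1.1. The motion of the Ritz values.** Fix $n<n^*$ and let $P$ project onto $V=\mathfrak B_n(t)$. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $PT$ on $V$, the Ritz values, with orthonormal eigenvectors $v_j$. Put

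$$z_j=(T-\theta_j)v_j=(I-P)Tv_j,\qquad \sigma_j=\|z_j\|.$$

LEMMA 1.1.1. *The $\theta_j$ are distinct, and at most one of them lies in $(-a,a)$. Moreover*

$$\sigma_j>0,\qquad \sigma_j^2\ge a^2-\theta_j^2,\qquad \sum_j\sigma_j^2\le A^2,\qquad \Lambda_n^2=1+\sum_j\frac{\sigma_j^2}{\theta_j^2}.$$

*Proof.* The map $(I-P)T$ on $V$ has rank one and norm at most $A$. After changing signs we therefore have $z_j=\sigma_jz$ for a single unit vector $z$, and $\sum\sigma_j^2\le A^2$.

Since $n<n^*$, no nonzero polynomial in $T$ of degree at most $n$ annihilates $r_0$. So $V$ contains no eigenvector of $T$, and $\sigma_j>0$.

Any two of the $v_j$ have a unit linear combination $v$ with $Tv=PTv$. If their Ritz values were equal, $v$ would be an eigenvector of $T$. If both were in $(-a,a)$, we would have $\|Tv\|<a$. Both are impossible. Also $\theta_j^2+\sigma_j^2=\|Tv_j\|^2\ge a^2$.

If some $\theta_j=0$, both sides of the last formula are infinite. Otherwise, for $v=\sum\xi_jv_j/\theta_j$,

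$$\|PTv\|^2=\sum\xi_j^2,\qquad \|(I-P)Tv\|=\Big|\sum\xi_j\sigma_j/\theta_j\Big|,$$

and maximizing the quotient gives the formula. ∎

The next two lemmas show that the Ritz values must move with $t$, and that no point is visited twice.

LEMMA 1.1.2. *Each $\theta_j$ is a smooth function on $\mathfrak I$, and*

$$\frac{d\theta_j}{dt}=-\frac{2\langle z_j,(I-tT)^{-1}z_j\rangle}{1-t\theta_j}\le-\frac{\sigma_j^2}{2}.$$

*Proof.* The $\theta_j$ are simple eigenvalues of a definite matrix pencil with entries polynomial in $t$. So they are smooth, and the eigenvectors can locally be chosen smooth.

Drop the index and write $v=(I-tT)u$ with $u=u(t)\in\mathfrak B_n$. Since $\theta=\langle v,Tv\rangle$ and $\langle v',v\rangle=0$, we have $\theta'=2\langle v',z_j\rangle$. Now $v'=(I-tT)u'-Tu$, and the first term lies in $V$, which is orthogonal to $z_j$. Hence

$$\theta'=-2\langle T(I-tT)^{-1}v,\,z_j\rangle .$$

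Insert the identity

$$T(I-tT)^{-1}=\frac{\theta}{1-t\theta}\,I+\frac{(I-tT)^{-1}(T-\theta)}{1-t\theta}$$

and use $v\perp z_j$ to obtain the formula. The inequality follows from $(I-tT)^{-1}\ge\frac12I$ and $0<1-t\theta<2$. ∎

LEMMA 1.1.3. *The ranges $\theta_1(\mathfrak I),\dots,\theta_n(\mathfrak I)$ are pairwise disjoint.*

*Proof.* For every $t$, $\mathfrak B_n(t)$ is a hyperplane in the fixed space $\mathfrak B_{n+1}$. Let $\eta_1\le\dots\le\eta_{n+1}$ be the eigenvalues of the compression of $T$ to $\mathfrak B_{n+1}$. By Cauchy's interlacing theorem, $\eta_j\le\theta_j(t)\le\eta_{j+1}$. Since $\theta_j$ is continuous and strictly decreasing, its range is an open interval, and so lies in $(\eta_j,\eta_{j+1})$. ∎

THEOREM 1.1.1. *For each $n\ge1$, $\gamma_n$ has at most one zero in $\mathfrak I$. For each $L>0$,*

$$\operatorname{meas}\{t\in\mathfrak I:\Lambda_n(t)>L\}\le\frac{10}{aL}.\tag{1.1.1}$$

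*Thus $\Pr(\Lambda_n>L)\le5\kappa/L$ when $t$ is uniformly distributed on $\mathfrak I$.*

*Proof.* The estimate is trivial for $L\le5\kappa$, since $\mathfrak I$ has length $2/A$. Both assertions are then clear for $n\ge n^*$, so let $n<n^*$ and $L>5\kappa$. A zero of $\gamma_n$ is a zero of some $\theta_j$, and by Lemmas 1.1.2 and 1.1.3 there is at most one.

Put $u=(L^2-1-\kappa^2)^{1/2}$, so that $u\ge4L/5>4$. The Ritz values outside $(-a,a)$ contribute at most $\kappa^2$ to the sum in Lemma 1.1.1, and at most one lies inside. Hence, if $\Lambda_n(t)>L$, then $t$ belongs to one of the sets

$$E_j=\{t\in\mathfrak I:\ |\theta_j|<a,\ \ \sigma_j>u|\theta_j|\}.$$

Let $\tau=a/\sqrt{1+u^2}$, so that $a^2-\tau^2=u^2\tau^2$. On $E_j$,

$$2|\theta_j'|\ge\sigma_j^2\ge\max(u^2\theta_j^2,\ a^2-\theta_j^2)\ge u^2\max(\theta_j^2,\tau^2).$$

Use $\theta_j$ as the variable of integration on $E_j$. The ranges are disjoint, so

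$$\sum_j\operatorname{meas}E_j\le\int_{-a}^{a}\frac{2\,d\theta}{u^2\max(\theta^2,\tau^2)}=\frac{4\,(2\sqrt{1+u^2}-1)}{a\,u^2}\le\frac8{au}\le\frac{10}{aL}.\qquad∎$$

We shall also need to know that the set in (1.1.1) has few components. For a basis $u_1,\dots,u_n$ of $\mathfrak B_n$, let

$$D_l(t)=\det\big(\langle u_i,\,T^l(I-tT)^2u_j\rangle\big)_{i,j=1}^n,\qquad l=0,1,2.$$

LEMMA 1.1.4. *For $n<n^*$ we have $\gamma_n^2=D_1^2/(D_0D_2)$. The set in (1.1.1) is a union of at most $4n+1$ intervals.*

*Proof.* The quotient does not depend on the basis. Take $u_j=(I-tT)^{-1}v_j$. The three matrices are then $I$, $\operatorname{diag}(\theta_j)$ and $\operatorname{diag}(\theta_j^2)+(\sigma_i\sigma_j)$, and the formula follows from Lemma 1.1.1. In a fixed basis, the set in question is given by $L^2D_1^2-D_0D_2<0$, a polynomial inequality of degree at most $4n$. ∎

**1.2. Convergence.** Let

$$w_n=\min\Big\{\max_{\lambda\in\operatorname{spec}(T)}|Q(\lambda)|:\ \deg Q\le n,\ Q(0)=1\Big\}.$$

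Then $d_n\le w_n\|h-y\|$ and $\mu_n\le w_n\|r\|$. A Chebyshev polynomial in $\lambda^2$ shows that

$$w_n\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor n/2\rfloor}.\tag{1.2.1}$$

Since $w_{n+m}\le w_nw_m$, the limit $\rho=\lim w_n^{1/n}$ exists, and $\rho<1$. Our main result follows.

THEOREM 1.2.1. *Let $T$ be bounded, self-adjoint and boundedly invertible, let $y\neq h$ be arbitrary, and start the CG method as in (1.0.2).*

(i) *For all but countably many $t\in\mathfrak I$ the iteration never divides by zero.*

(ii) *For all $t\in\mathfrak I$ outside a set of Hausdorff dimension zero, $x_n$ converges in norm to $h$, and*

$$\limsup\|x_n-h\|^{1/n}\le\limsup d_n^{1/n}\le\rho<1 .$$

(iii) *Let $L_n>0$ and $\sum1/L_n<\infty$. If $t$ is uniformly distributed on $\mathfrak I$, then with probability at least $1-5\kappa\sum1/L_n$,*

$$\|x_n-h\|\le2L_nd_n\quad\text{and}\quad\|r_n\|\le2L_n\mu_n\qquad\text{for all }n\ge1 .$$

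*Moreover $\Lambda_n(t)=o(L_n)$ for almost every $t\in\mathfrak I$.*

*Proof.* Part (i) holds because each $\gamma_n$ has at most one zero.

The first assertion of (iii) follows from Lemma 1.0.1 by summing the probabilities in Theorem 1.1.1. The second follows from the Borel–Cantelli lemma applied to the events $\Lambda_n>L_n/l$, for each integer $l\ge1$.

For (ii), fix $\epsilon>0$. By Theorem 1.1.1 and Lemma 1.1.4, the set where $\Lambda_n>e^{\epsilon n}$ is covered by $4n+1$ intervals, each of length at most $10e^{-\epsilon n}/a$. For every $s>0$,

$$\sum_n(4n+1)\big(10e^{-\epsilon n}/a\big)^s<\infty .$$

So the points lying in infinitely many of these sets form a set of Hausdorff dimension zero. Take the union over $\epsilon=1,\frac12,\frac13,\dots$ and add the countable set of (i). Outside the resulting set $\Lambda_n^{1/n}\to1$, and Lemma 1.0.1 completes the proof. ∎

COROLLARY 1. *Let $0<\delta<1$ and let $t$ be uniformly distributed on $\mathfrak I$. With probability at least $1-\delta$, for all $n\ge1$,*

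$$\|x_n-h\|\le\frac{10\,\kappa\,n(n+1)}{\delta}\,d_n\le\frac{20\,\kappa\,n(n+1)}{\delta}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor n/2\rfloor}\|y-h\| .$$

*Proof.* Take $L_n=5\kappa n(n+1)/\delta$ and use (1.2.1). ∎

The superlinear convergence results of [8] and [4, §1.4] also extend.

COROLLARY 2. *In (ii), $\rho$ may be computed from the essential spectrum of $T$ alone. If the essential spectrum is a finite set, then for all $t\in\mathfrak I$ outside a set of Hausdorff dimension zero, $\|x_n-h\|^{1/n}\to0$.*

*Proof.* Suppose $Q(0)=1$, $\deg Q\le l$, and $|Q|<c$ on the essential spectrum. Then $|Q|\ge c$ at only finitely many points of $\operatorname{spec}(T)$. Choose a polynomial $Q_0$ vanishing at these points, with $Q_0(0)=1$. The polynomials $Q_0Q^j$ show that $\rho\le c^{1/l}$. If the essential spectrum is finite, $Q$ can be chosen to vanish on it, and $c$ is arbitrary. ∎

If $T$ is positive definite, Kantorovich's inequality gives

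$$\|PTv\|\ge\frac{\langle v,Tv\rangle}{\|v\|}\ge\frac{2\sqrt{aA}}{A+a}\|Tv\|\qquad(0\ne v\in V).$$

Then $\Lambda_n\le(A+a)/(2\sqrt{aA})$ and no $t$ is exceptional. At $t=0$, Lemma 1.0.1 returns Daniel's convergence theorem, with the constant of [2].

**1.3. The unmodified method with random data.** In finite dimensions the preliminary step can be omitted if the data are random. Here $\Lambda_n$ refers to the Krylov space of $r_0$.

THEOREM 1.3.1. *Let $\dim\mathfrak H=\nu<\infty$. Let $r_0$ be a nonzero multiple of $G\omega$, where $\omega$ is uniformly distributed on the unit sphere and $G$ is an invertible operator commuting with $T$. Then for all $n\ge1$ and $L>0$,*

$$\Pr(\Lambda_n>L)\le\frac{16\,\kappa\sqrt\nu}{L}.$$

The choice $G=I$ gives an isotropic residual, and $G=T$ an isotropic error.

*Proof.* Let $E$ be the set of $\omega$ for which $\Lambda_n>L$. The direction of $(I-tT)\omega$ has density

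$$f_t(\omega)=\det(I-tT)^{-1}\,\|(I-tT)^{-1}\omega\|^{-\nu}$$

with respect to the uniform probability measure $d\omega$. Apply (1.1.1) with $r=G\omega$ and integrate over $\omega$. Since $G$ commutes with $I-tT$, this gives

$$\int_{\mathfrak I}\int_Ef_t(\omega)\,d\omega\,dt\le\frac{10}{aL}.$$

Let $\xi=|t|A\le1/(2\sqrt\nu)$. We have $\det(I-t^2T^2)\le1$, and

$$\|(I-tT)^{-1}\omega\|\,\|(I+tT)^{-1}\omega\|\le\tfrac12\big(\|(I-tT)^{-1}\omega\|^2+\|(I+tT)^{-1}\omega\|^2\big)\le\frac{1+\xi^2}{(1-\xi^2)^2}\le(1-\xi^2)^{-3}.$$

Therefore

$$\tfrac12(f_t+f_{-t})\ge\sqrt{f_tf_{-t}}\ge(1-\xi^2)^{3\nu/2}\ge\tfrac58 .$$

These $t$ fill an interval of length $1/(A\sqrt\nu)$, so $\frac58\Pr(E)/(A\sqrt\nu)\le10/(aL)$. ∎

The factor $\sqrt\nu$ is needed. Let $G=I$, and let $T$ have eigenvalues $\pm1$, each of multiplicity $\nu/2$. Then $\gamma_1=|\langle\omega,T\omega\rangle|$ has mean square $2/(\nu+2)$, so $\Lambda_1\ge\frac12\sqrt\nu$ with probability at least $\frac12$.

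**1.4. Sharpness.** Let $r$ be the sum of two unit eigenvectors with eigenvalues $a$ and $-a$. Then

$$\Lambda_1(t)=\frac{1+t^2a^2}{2|t|a}.$$

For $L\ge\kappa/2$, the set in (1.1.1) therefore has measure at least $1/(aL)$. So Theorem 1.1.1 is sharp within a factor of ten.

The next theorem shows that the summability condition in Theorem 1.2.1(iii) cannot be relaxed for monotone sequences, and that the exceptional set in (ii) can be uncountable. Recall from Lemma 1.0.1 that $\Lambda_n$ is exactly the ratio of the Galerkin residual to the minimal residual on $x_0+\mathfrak B_n(t)$.

THEOREM 1.4.1. *Let $L_n>0$ be nondecreasing, with $\sum1/L_n=\infty$. There are $T$ and $r$, with $a=1$ and $A=3$, such that:*

(i) *$\limsup\Lambda_n(t)/L_n=\infty$ for every $t\in\mathfrak I$;*

(ii) *for all $t$ in a dense $G_\delta$ subset of $\mathfrak I$, the iteration never divides by zero, but $\limsup\|x_n-h\|=\infty$.*

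*Proof.* The series $\sum1/L_{2j+1}$ diverges. Dividing its terms by its partial sums gives numbers $\delta_j>0$ with

$$\sum\delta_j=\infty,\qquad\delta_j\to0,\qquad\delta_jL_{2j+1}\to0 .$$

By sweeping repeatedly across $\mathfrak I$, choose $t_j\in\mathfrak I$ so that every $t\in\mathfrak I$ satisfies $|t-t_j|<\delta_j$ for infinitely many $j$.

Let $\mathfrak H$ have an orthonormal basis $f_j^\pm$, $j\ge0$. Put $Tf_j^\pm=\pm\lambda_jf_j^\pm$, where the $\lambda_j$ are distinct points of $[1,2]$. Define

$$g_j=\frac{f_j^+}{1-t_j\lambda_j}+\frac{f_j^-}{1+t_j\lambda_j},\qquad r^{(j)}=\sum_{i\le j}\epsilon_ig_i,\qquad r=\lim_{j\to\infty} r^{(j)} .$$

We shall choose the $\epsilon_j>0$ successively so that, for each $j$ and $n=2j+1$:

(a) $\gamma_n(t)<8|t-t_j|+\delta_j$ on the closure of $\mathfrak I$;

(b) $D_1$ takes opposite signs at two points of $\mathfrak I$ within $\delta_j$ of $t_j$.

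Suppose $\epsilon_0,\dots,\epsilon_{j-1}$ have been chosen, and let $F_j$ be the span of the $f_i^\pm$ with $i<j$. The $n$th Krylov space of $r^{(j)}$ has a basis consisting of the vectors $T^ir^{(j)}$, $i<2j$, together with $g_j$. Indeed, $\prod_{i<j}(T^2-\lambda_i^2)\,r^{(j)}$ is a nonzero multiple of $g_j$. As $\epsilon_j\to0$, the first $2j$ vectors tend to a basis of $F_j$.

The operator $I-tT$ maps the limiting space onto $F_j\oplus\operatorname{span}\{v\}$, where $v=(I-tT)g_j$. The value of $\gamma$ on this space is the modulus of

$$\frac{\langle v,Tv\rangle}{\|v\|\,\|Tv\|}=-\tanh2\psi,\qquad \psi=\operatorname{artanh}(t\lambda_j)-\operatorname{artanh}(t_j\lambda_j).$$

This quantity changes sign at $t_j$, and its modulus is at most $7.2\,|t-t_j|$ for $|t|\le\frac13$. By continuity and compactness, (a) and (b) hold for $r^{(j)}$ once $\epsilon_j$ is small. For the same reason they hold for all vectors in some closed ball about $r^{(j)}$. Taking the later $\epsilon_i$ small enough, we ensure that $r$ exists and lies in all these balls.

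By (a), each $t\in\mathfrak I$ has $\Lambda_{2j+1}(t)>1/(9\delta_j)$ for infinitely many $j$. This proves (i).

By (b), $\gamma_{2j+1}$ has a zero $s_j$ within $\delta_j$ of $t_j$, and it has no other zero in $\mathfrak I$. Every tail of the sequence $s_j$ is dense in $\mathfrak I$. Since $n^*=\infty$, the distance from $r_0$ to $T\mathfrak B_n(t)$ is a positive continuous function of $t$. By Lemma 1.0.1, the Galerkin residual of index $2j+1$ therefore tends to infinity in norm as $t\to s_j$. So for each $l$ the set

$$\{t\in\mathfrak I:\ \gamma_n(t)>0\text{ and }\|r_n\|>l\text{ for some }n\ge l\},$$

where $r_n$ denotes the Galerkin residual, is open and dense. Intersect these sets and delete the countably many zeros of the $\gamma_n$. Baire's theorem gives (ii). ∎

## 2. Nonlinear equations.

**2.0. The iteration near a nondegenerate solution.** The convergence theorems of [4, §§2.0–2.1] for $J(x)=0$ require the derivative $J_x'$ to be positive definite. When $J$ is a gradient, this excludes saddle points.

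*We assume instead that $J(x')=0$, that $J$ is Fréchet differentiable in a ball about $x'$, and that $\|J'_x-T\|\le B\|x-x'\|$ there. Here $T=J'_{x'}$ is self-adjoint, with $0<a\le|\lambda|\le A$ on its spectrum.*

Fix an integer $m\ge1$ and a number $w\in(0,1)$ with $w\ge w_m$. A *cycle* leads from a point $y$ to a point $y^+$ as follows. Draw $t$ uniformly from $\mathfrak I$, independently of the past, and put

$$x_0=y-tJ(y),\qquad p_0=r_0=-J(x_0).$$

If $i=m$ or $\|r_i\|\le w\|J(y)\|$, stop and set $y^+=x_i$. Otherwise, writing $J_i'=J'_{x_i}$, let

$$
\begin{gathered}
c_i=\frac{\langle r_i,p_i\rangle}{\langle p_i,J_i'p_i\rangle},\qquad x_{i+1}=x_i+c_ip_i,\qquad r_{i+1}=-J(x_{i+1}),\\
b_i=-\frac{\langle r_{i+1},J'_{i+1}p_i\rangle}{\langle p_i,J'_{i+1}p_i\rangle},\qquad p_{i+1}=r_{i+1}+b_ip_i .
\end{gathered}\tag{2.0.1}
$$

The formula for $b_i$ is Daniel's. The step $c_i$ solves the linearization of his equation $\langle J(x_i+cp_i),p_i\rangle=0$. Below, $\Lambda_i(t)$ is formed with $T$ and $r=T(x'-y)$.

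LEMMA 2.0.1. *There are constants $R_*,s_0\in(0,1)$ and $C_0$ with the following property. Suppose that $0<R=\|T(y-x')\|\le R_*$, and that $\Lambda_i(t)\le R^{-s_0}$ for $1\le i\le m$. Then the cycle is well defined, its iterates lie within $C_0R^{1/2}$ of $x'$, and*

$$\|T(y^+-x')\|\le3w\,\Lambda_m(t)\,R .$$

*Proof.* Take $x'=0$, and replace $J(x)$ by $J(Rx)/R$ and $y$ by $y/R$. This only rescales the iterates. Now $\|Ty\|=1$, and

$$\|J'_x-T\|\le BR\|x\|,\qquad\|J(x)-Tx\|\le BR\|x\|^2\tag{2.0.2}$$

in a ball whose radius is proportional to $1/R$.

Let $L\ge1$ bound $\Lambda_1,\dots,\Lambda_m$. Call a quantity *moderate* if it is at most $CL^C$, with $C$ depending only on $a,A,B,m,w$ and the radius of the original ball. A tilde will mark the linear iteration (1.0.1), (1.0.2) with the same $y$ and $t$. By Lemma 1.0.1, $\|\tilde r_i\|\le2L$ and $\|\tilde x_i\|\le2L/a$ for $i\le m$.

Suppose $i<m$ and $\|\tilde r_l\|\ge w/2$ for all $l\le i$. By (1.0.3), the $\tilde b_l$ with $l\le i$ are moderate, and hence so are $\|\tilde p_i\|$ and $\|\tilde p_{i+1}\|$. Also $\|\tilde p_i\|\ge\|\tilde r_i\|$ and $\tilde c_iT\tilde p_i=\tilde r_i-\tilde r_{i+1}$. Therefore

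$$|\tilde c_i|\le\frac{4L}{a\|\tilde r_i\|},\qquad|\langle\tilde p_i,T\tilde p_i\rangle|=\frac{\|\tilde r_i\|^2}{|\tilde c_i|}\ge\frac{aw^3}{32L}.$$

So in step $i$ of the linear iteration all operands, and the reciprocals of the denominators, are moderate.

We claim that $x_i,r_i,p_i$ differ from their linear counterparts by at most a moderate multiple of $R$ for as long as the cycle lasts, provided that $1/R$ exceeds a suitable moderate quantity. For $i=0$ this follows from (2.0.2). Suppose it holds up to $i$ and the cycle continues. Then $\|r_l\|>w\|J(y)\|$ for $l\le i$, and $\|J(y)\|=1+O(R)$. Hence $\|\tilde r_l\|\ge w/2$, and the preceding paragraph applies.

Step (2.0.1) consists of a fixed number of sums, products, inner products, divisions, and evaluations of $J$ and $J'$. Compare these in order with their linear counterparts, using (2.0.2). Each changes by at most a moderate multiple of $R$. The proviso on $R$ keeps $x_{i+1}$ in the ball, and keeps both denominators at least $\frac12|\langle\tilde p_i,T\tilde p_i\rangle|$ in modulus. This proves the claim for $i+1$.

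There are at most $m$ steps. So there is one constant $C_1\ge1$ such that all the differences are at most $C_1L^{C_1}R$ whenever this number is at most one. Take $s_0=1/(2C_1)$ and $L=R^{-s_0}$. The differences are then at most $C_1R^{1/2}$.

If the cycle stops early, $\|Ty^+\|\le w+O(R^{1/2})$. If it stops at $i=m$, Lemma 1.0.1 gives $\|Ty^+\|\le2w\Lambda_m+O(R^{1/2})$. In both cases $\|Ty^+\|\le3w\Lambda_m$ if $R_*$ is small. Finally, the unscaled iterates have norm at most $R(2L/a+1)=O(R^{1/2})$. ∎

**2.1. Local convergence.** Let $y_{j+1}=y_j^+$ for $j=0,1,\dots$.

THEOREM 2.1.1. *Under the assumptions of §2.0, suppose that $q=15e\,\kappa w<1$. There are $C,s>0$ such that, with probability at least $1-C\|y_0-x'\|^s$, all cycles are well defined, the whole sequence of iterates converges to $x'$, and*

$$\limsup\|y_j-x'\|^{1/j}\le q .$$

*Proof.* Put $R_j=\|T(y_j-x')\|$. Call cycle $j$ *good* if $R_j=0$ or the hypotheses of Lemma 2.0.1 hold for it. Let $0<s\le s_0$. Given the past, cycle $j$ fails to be good with probability at most $C_2R_j^s$, where $C_2=\max(5m\kappa,1/R_*)$. For $R_j\le R_*$ this follows from Theorem 1.1.1, and otherwise the bound exceeds one.

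Let $X_j=R_j$ if all cycles before the $j$th are good, and $X_j=0$ otherwise. Integrating the tail estimate of Theorem 1.1.1 shows that the conditional expectation of $\Lambda_m^s$, given the past, is at most $(5\kappa)^s/(1-s)$. Lemma 2.0.1 then gives

$$\mathrm E\,X_j^s\le q_s^{\,sj}R_0^s,\qquad q_s=15\,\kappa w\,(1-s)^{-1/s}.$$

As $s\to0$, $q_s$ tends to $q$. Fix $s$ with $q_s<1$. The probability that some cycle is not good is at most

$$C_2\sum_j\mathrm E\,X_j^s\le\frac{C_2R_0^s}{1-q_s^s},$$

and $R_0\le A\|y_0-x'\|$.

By Markov's inequality and the Borel–Cantelli lemma, $\limsup X_j^{1/j}\le q_s$ almost surely for each $s\le s_0$. Letting $s\to0$ along a sequence gives $\limsup X_j^{1/j}\le q$. When all cycles are good, $X_j=R_j$, and the iterates within each cycle converge to $x'$ by Lemma 2.0.1. ∎

By (1.2.1), the hypothesis can be met with $m=O(\kappa\log2\kappa)$. A cycle has at most $m+1$ steps, so the convergence factor per step is at most $(15e\kappa w)^{1/(m+1)}$. Taking $m$ large and $w$ close to $w_m$ brings this bound arbitrarily close to the factor $\rho$ of the linearized equation.

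## REFERENCES

[1] T. CHEN AND G. MEURANT, *Near-optimal convergence of the full orthogonalization method*, Electron. Trans. Numer. Anal., 60 (2024), pp. 421–427.

[2] T. CHEN AND D. PERSSON, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, arXiv:2608.07160, 2026.

[3] J. CULLUM AND A. GREENBAUM, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 223–247.

[4] J. W. DANIEL, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

[5] S. A. DENISOV AND B. SIMON, *Zeros of orthogonal polynomials on the real line*, J. Approx. Theory, 121 (2003), pp. 357–364.

[6] M. EIERMANN AND O. G. ERNST, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numer., 10 (2001), pp. 251–312.

[7] A. GREENBAUM, V. L. DRUSKIN AND L. A. KNIZHNERMAN, *On solving indefinite symmetric linear systems by means of the Lanczos method*, Zh. Vychisl. Mat. Mat. Fiz., 39 (1999), pp. 371–377.

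[8] R. M. HAYES, *Iterative methods of solving linear problems in Hilbert space*, Nat. Bur. Standards Appl. Math. Ser., 39 (1954), pp. 71–104.

[9] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[10] W. JOUBERT, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[11] C. C. PAIGE AND M. A. SAUNDERS, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[12] H. STAHL, *Spurious poles in Padé approximation*, J. Comput. Appl. Math., 99 (1998), pp. 511–527.

[13] G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[14] F. WEGNER, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.
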